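# Nonlinear observer forms for semilinear 2×2 hyperbolic PDEs with boundary dynamics: a local classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyperbolic observer canonical form (HOCF) with memoryless nonlinear injection of input and output is studied for smooth semilinear 2×2 hyperbolic PDEs. The PDE is actuated and measured at one boundary. At the other it is coupled to a nonlinear ODE with observable linearization and nonzero reflection coefficient. All such systems that admit an HOCF near an equilibrium, for all small inputs, are determined. Any homeomorphism is allowed as state transform. Up to pointwise changes of variables there are two families. In the first, every nonlinearity acts on a time shift of the input or of the output. The second is the lossless Lotka–Volterra interaction of two waves, with an explicit class of boundary dynamics. The obstruction persists if the HOCF is replaced by a linear system of any dimension whose impulse response is a measure: if the waves are coupled in both directions at every point, the PDE must be equivalent to a linear one or to the Lotka–Volterra system. For the latter, with a proportional reflection, an observer is given that is exact after finite time for all positive solutions.

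## I. Introduction

A nonlinear system in observer canonical form is linear except for terms that depend on known signals. These terms cancel in the error dynamics of an observer. The finite-dimensional systems having such a form were characterized in [2]–[4], and immersions into forms of higher dimension were studied in [5].

For linear hyperbolic systems, the corresponding representation is the HOCF of [7], which builds on [6]. Mayer and Woittennek [1] construct it for two coupled transport equations with an ODE at the boundary, and name nonlinear boundary dynamics as a next step.

Observers for nonlinear hyperbolic systems are available, for instance for semilinear PDEs [8] and for linear PDEs coupled to nonlinear ODEs [9]. On the controller side, a class of hyperbolic PDEs can be feedback linearized by Volterra series [10]. None of these works decides which nonlinear hyperbolic systems have an observer canonical form.

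This question is answered here, near an equilibrium, for the smooth semilinear counterpart of the class in [1]. Both the in-domain coupling and the boundary dynamics may be nonlinear. Theorem 1 gives necessary and sufficient conditions. Theorem 2 shows that the main restriction on the PDE also applies to immersions into larger linear systems.

The difficulty is that the state transform is an unknown nonlinear operator with no prescribed structure. The key step is to show that its mere existence forces the PDE to have a family of pointwise conservation laws, parametrized by an arbitrary function. The PDEs having such a family are then classified.

The link between conservation law multipliers and linearization by point or contact transformations is known [12]. So is the explicit solvability of the exceptional Lotka–Volterra system, which is due to Hasimoto [11]; see [14] for related equations of Liouville type. The construction of the HOCF from an input–output relation follows [1], [7].

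Section II fixes the notation and Section III defines the nonlinear HOCF. Section IV states and proves the classification. Section V contains two examples, and Section VI concludes.

## II. Preliminaries & Notation

Smooth means $C^\infty$. Variables used as subscripts denote partial derivatives, and $D_\pm=\partial_t\pm\partial_z$. The lines $t\mp z=\text{const}$ are the $\pm$ characteristics. *Small* refers to the supremum norm on a bounded time interval, and the admissible size may depend on the length of that interval.

For a point $Q=(z_0,t_0)$ of the strip $0\le z\le1$, let
$$\Delta(Q)=\{(z,t):\ z\le 1,\ |t-t_0|\le z-z_0\}.$$
The base of this triangle lies on $z=1$. Its upper side is a $+$ characteristic and its lower side is a $-$ characteristic. The future and past cones of $Q$ are the parts of the strip where $\pm(t-t_0)\ge|z-z_0|$.

The scalar output and input are collected in $\mathbf y=(y,u)$. An *injection term* is a smooth real function of $\mathbf y$, defined near $0$ and vanishing at $0$. It may depend in a Borel measurable way on a real parameter. In that case its domain is fixed, and each $\mathbf y$-derivative is bounded on bounded parameter sets.

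## III. General aspects

### A. Definition of the nonlinear HOCF

Let $N\ge0$ and $\hat\tau>0$. The nonlinear HOCF has the state $\eta\in\mathbb R^N\times L^\infty(0,\hat\tau)$ and reads
$$
\begin{aligned}
\dot\eta_i(t)&=\eta_{i-1}(t)-c_{i-1}(\mathbf y(t)),\qquad i=1,\dots,N,\quad \eta_0=0,\\
\eta_{N+1}(0,t)&=\eta_N(t),\\
(\partial_t+\partial_\tau)\eta_{N+1}(\tau,t)&=-c_N(\tau,\mathbf y(t))\,\tfrac{d\vartheta}{d\tau},\\
\psi(\mathbf y(t))&=\eta_{N+1}(\hat\tau,t).
\end{aligned}\tag{1}
$$
Here $c_0,\dots,c_N,\psi$ are injection terms with $\psi_y(0)\ne0$, and $\vartheta$ is a finite positive Borel measure on $[0,\hat\tau)$. The transport equation is understood in integrated form along characteristics. An atom of $\vartheta$ at $0$ is an injection at the inflow.

An observer consists of a copy of the dynamics, driven by $\mathbf y$, and a linear injection of $\psi(\mathbf y)-\hat\eta_{N+1}(\hat\tau,t)$. Its error obeys the linear HOCF of [1] with freely assignable coefficients.

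**Definition 1.** A system with state $X$ and equilibrium $0$ *admits an HOCF* if there are a system (1) and a homeomorphism $\eta=\mathcal T(X)$ between neighborhoods of zero, with $\mathcal T(0)=0$, which maps all small solutions to solutions of (1) with the same $\mathbf y$.

### B. Input–output relation and free response

Eliminating $\eta$ from (1) gives, in the sense of distributions,
$$
\mathcal E[\mathbf y](t):=\frac{d^N}{dt^N}\Big[\psi(\mathbf y(t+\hat\tau))+\int c_N(\tau,\mathbf y(t+\tau))\,d\vartheta(\tau)\Big]+\sum_{i<N}\frac{d^i}{dt^i}c_i(\mathbf y(t))=0.\tag{2}
$$
To include the initial state, consider
$$
e(t)=\psi(\mathbf y(t))+\int_{(0,t]}k(\theta,\mathbf y(t-\theta))\,d\varrho(\theta).\tag{3}
$$
On $(0,\hat\tau]$, let $k\,d\varrho$ be the image of $c_N\,d\vartheta$ under $\theta=\hat\tau-\tau$. For $\theta>\hat\tau$, let
$$k\,d\varrho=\sum_{i<N}c_i\,\frac{(\theta-\hat\tau)^{N-1-i}}{(N-1-i)!}\,d\theta .$$
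Then the output equation in (1) is equivalent to $e=e_{\eta(0)}$, where
$$
e_\eta(t)=\begin{cases}\eta_{N+1}(\hat\tau-t),&t<\hat\tau,\\[2pt] \sum_{i=1}^N\eta_i\,\dfrac{(t-\hat\tau)^{N-i}}{(N-i)!},&t>\hat\tau,\end{cases}\tag{4}
$$
is the free response. For small $e$ and $u$, the Volterra equation (3) has a unique small solution $y$, which depends smoothly on them.

**Definition 2.** A system is *linearizable by injection* if there are injection terms $\psi,k$ with $\psi_y(0)\neq0$, and a positive Borel measure $\varrho$ on $(0,\infty)$ that is finite on bounded sets, with the following property. Along all small solutions, the function (3) depends only on $X(0)$ and not on the input.

Every system that admits an HOCF has this property. More generally, suppose that any map $X\mapsto\eta$ takes small solutions to solutions of
$$\dot\eta=\mathcal A\eta+\mathcal B(\mathbf y),\qquad \psi(\mathbf y)=\mathcal C\eta$$
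on a Banach space. Then Definition 2 applies whenever the impulse response $\mathcal Ce^{\mathcal A\theta}\mathcal B$ has the form $-k\,d\varrho$. This holds, for example, if $\mathcal A$ generates a $C_0$-semigroup, $\mathcal C$ is bounded and $\mathcal B$ is smooth with $\mathcal B(0)=0$.

## IV. Hyperbolic observer form for semilinear PDE–ODE systems

### A. System class

With $x=(p,m)$ in place of the variables $(x^+,x^-)$ of [1], consider on $0\le z\le1$
$$D_+p=f(z,p,m),\qquad D_-m=g(z,p,m),\tag{5a}$$
$$\dot\xi=F(\xi,v),\qquad w=H(\xi,v),\qquad (w,v)=x(0,t),\tag{5b}$$
$$m(1,t)=u(t),\qquad y(t)=p(1,t).\tag{5c}$$
The state is $X=(x,\xi)\in L^\infty(0,1)^2\times\mathbb R^n$, where $n=0$ is allowed. The following is assumed throughout.

**Assumption.** The functions $f,g,F,H$ are smooth and vanish at $x=0$, $\xi=0$. The pair $(F_\xi,H_\xi)$ is observable at the origin, and $H_v(0,0)\neq0$.

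The last two conditions are those of [1]. A nonzero equilibrium can be subtracted. Smooth positive speeds $1/\sigma^\pm(z)$ reduce to unit speeds by the substitution
$$\tilde z=\tfrac12\int_0^z(\sigma^++\sigma^-),\qquad \tilde t=t+\tfrac12\int_z^1(\sigma^+-\sigma^-),$$
followed by a common scaling.

Solutions are understood in integrated form along characteristics. The next facts are standard consequences of these integral equations and the implicit function theorem (cf. [15, Ch. V]).

**Proposition 1.** Each of the following problems has a unique small solution for small data.

1. The *forward problem*: (5) with the initial state and $u$ given.
2. The *backward problem*: (5) with the final state and $y$ given. Here $w=H(\xi,v)$ is solved for $v$.
3. The *sideways problem*: (5a) with $x$ given on a segment of a line $z=\text{const}$, in the domain of determinacy of this segment.
4. Equation (5a) on $\Delta(Q)$, with one of three pairs of data: $p$ on the lower side and $m$ on the upper side; $p$ on the lower side and $u$ on the base; $m$ on the upper side and $y$ on the base.

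Signals propagate with speed at most one. The solution and its traces depend smoothly on the data. They are continuous if the data are continuous and compatible.

In the linear case $f=\mu(z)m$, $g=\nu(z)p$, the sideways solution is
$$
x(z,t)=\begin{pmatrix}p(z_0,t-z+z_0)\\ m(z_0,t+z-z_0)\end{pmatrix}+\int_{|s|\le|z-z_0|}K(z,s)\,x(z_0,t+s)\,ds\tag{6}
$$
with a bounded matrix kernel $K$ [1, Sec. IV-C].

### B. Classification

A *change of variables* consists of smooth local diffeomorphisms $p\mapsto\Phi(z,p)$, $m\mapsto\Psi(z,m)$ and $\xi\mapsto\zeta(\xi)$ that fix the origin, the first two depending smoothly on $z\in[0,1]$. It preserves the Assumption and the properties in Definitions 1 and 2.

**Theorem 1.** Under the Assumption, system (5) admits an HOCF if and only if, after a change of variables, it has near the origin the form
$$D_+p=f(z,m),\qquad D_-m=g(z,p),\tag{7a}$$
$$\dot\zeta_i=\zeta_{i-1}-h_{i-1}(w,v)\quad(1\le i\le n),\qquad \zeta_0=0,\qquad \zeta_n=h_n(w,v),\tag{7b}$$
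where $h_i=h_i^+(w)+h_i^-(v)$ with smooth $h_i^\pm$, $h_i^\pm(0)=0$ and $(h_n^\pm)'(0)\ne0$, and where one of the following holds.

**(L)** If $f(z_1,\cdot)\not\equiv0$, then all $h_i^+$ and all $g(z,\cdot)$ with $z\le z_1$ are linear. If $g(z_1,\cdot)\not\equiv0$, then all $h_i^-$ and all $f(z,\cdot)$ with $z\le z_1$ are linear.

**(V)** There are nowhere vanishing functions $\mu,\nu$ and constants $r_i,q_i$, with $q_{-1}=q_n=0$, such that
$$f=\mu(z)(e^m-1),\qquad g=\nu(z)(e^p-1),\qquad \nu'=\mu\nu=-\mu',\tag{8}$$
$$h_i=r_i(w-v)+q_{i-1}(w+v)-q_i\big(g(0,w)+f(0,v)\big).\tag{9}$$

Every HOCF of (5) has $N=n$ and $\hat\tau=2$. If one exists, there is one for which $\mathcal T$ is a smooth diffeomorphism.

Condition (L) includes all linear systems of the class. It says that a nonlinearity may act on $p$ only where $p(z,t)=y(t+1-z)$, and on $m$ only where $m(z,t)=u(t-1+z)$.

In case (V), the variables $P=\nu e^p$ and $M=\mu e^m$ satisfy the Lotka–Volterra system
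$$D_+P=PM=D_-M .$$

**Theorem 2.** Under the Assumption, let (5) be linearizable by injection. Then a change of variables brings the PDE into the form (7a), and one of the following holds:

- $f$ and $g$ are given by (8);
- $f(z,\cdot)$ and $g(z,\cdot)$ are both linear at every $z$ at which neither vanishes identically.

In particular, if $f_m(z,0,0)\,g_p(z,0,0)\neq0$ for all $z$, the PDE is equivalent to a linear one or to the Lotka–Volterra system.

**Remark 1.** The coordinates in (7a) are essentially unique. If $\Phi$ preserves this form, then $\Phi_{zp}+f\Phi_{pp}=0$. Setting $m=0$ shows that $\Phi$ is independent of $z$, and it is then linear unless $f\equiv0$. The same holds for $\Psi$ and $g$.

Theorem 2 is proved in Sections IV-C and IV-D. Necessity in Theorem 1 follows in Section IV-E, and sufficiency in Sections IV-F and IV-G.

### C. Conservation laws

Let (5) be linearizable by injection. Solutions are considered on the time interval $[-6,6]$. For $\chi\in C_c^\infty(-4,4)$, define the smooth function
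$$B(t,\mathbf y)=\chi(t)\psi(\mathbf y)+\int\chi(t+\theta)\,k(\theta,\mathbf y)\,d\varrho(\theta).\tag{10}$$
Let $e$ be the function (3), started at time $t$. By Fubini's theorem,
$$\int_t^6B(s,\mathbf y(s))\,ds=\int_t^6\chi(s)\,e(s-t)\,ds=:J(t,X(t)),\tag{11}$$
which does not depend on the input.

Along a small continuous solution of (5), consider the adjoint system
$$
\begin{aligned}
&D_+\lambda^++f_p\lambda^++g_p\lambda^-=0,&&D_-\lambda^-+f_m\lambda^++g_m\lambda^-=0,\\
&\dot\omega=-F_\xi^\top\omega-H_\xi^\top\lambda^+(0,t),&&\lambda^-(0,t)=H_v\lambda^+(0,t)+F_v^\top\omega .
\end{aligned}\tag{12}
$$
Solve it backward from zero data at $t=6$, with $\lambda^+(1,t)=B_y(t,\mathbf y(t))$. The solution is continuous and vanishes for $t\ge4$.

For a solution $\delta X$ of the linearization of (5), put
$$\langle\lambda,\delta X\rangle=\int_0^1(\lambda^+\delta p+\lambda^-\delta m)\,dz+\omega^\top\delta\xi .$$
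Integration along characteristics shows that its time derivative is $-\lambda^+(1,t)\delta y+\lambda^-(1,t)\delta u$. The variation of (11) at $t=-6$ therefore equals
$$\langle\lambda,\delta X\rangle(-6)+\int_{-6}^6\big(\lambda^-(1,t)+B_u\big)\,\delta u\,dt .$$
This must be independent of $\delta u$, so
$$\lambda(1,t)=(B_y,-B_u)(t,\mathbf y(t)).\tag{13}$$
Moreover, the adjoint state at $t=-6$ represents the derivative of $J(-6,\cdot)$. Hence it depends only on $X(-6)$.

**Lemma 1 (locality).** There are smooth functions $\alpha(z,t,p)$ and $\beta(z,t,m)$ such that
$$\lambda^+=\alpha(z,t,p(z,t)),\qquad \lambda^-=\beta(z,t,m(z,t)),\qquad |t|\le5,$$
along every small continuous solution. They are defined for $(p,m)$ in a neighborhood of zero that is independent of $\chi$. They depend linearly on $\chi$, and a time shift of $\chi$ shifts them in time. They satisfy
$$D_+\alpha+(\alpha f)_p+\beta g_p=0,\qquad D_-\beta+(\beta g)_m+\alpha f_m=0\tag{14}$$
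identically, where $D_\pm$ act on the explicit arguments $z,t$.

*Proof.* Fix $Q=(z_0,t_0)$ with $0<z_0<1$ and $|t_0|\le5$. The value $\lambda(Q)$ can be computed in three ways.

(a) Solving (12) sideways from (13) shows that it depends only on $x$ in $\Delta(Q)$.

(b) Solving (12) backward shows that it depends only on the solution in the future cone of $Q$, including $\xi(t)$ for $t\ge t_0+z_0$.

(c) Since $H_v\ne0$, system (12) can be solved forward from $t=-6$, with $\lambda^-(1,t)=-B_u$. The initial value depends only on $X(-6)$, and the line $t=-6$ lies in the past cone of $Q$. So $\lambda(Q)$ depends only on the solution in this cone, including $\xi(t)$ for $t\le t_0-z_0$.

Every small continuous solution of (5a) on $\Delta(Q)$ extends to a small continuous solution of (5). To see this, extend $x(\cdot,t_0)$ linearly to the value zero at $z=0$, and set $\xi(t_0)=0$. Then solve forward with the given $u$ and backward with the given $y$, both continued by constants.

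Now let $x^1,x^2$ be two such solutions on $\Delta(Q)$ with $x^1(Q)=x^2(Q)$. By (a), they define values $\lambda^1(Q)$ and $\lambda^2(Q)$. Let $x^3$ be the solution with $p=p^1$ on the lower side and $m=m^2$ on the upper side. On each side the other component solves an ODE starting at $Q$. Hence $x^3=x^1$ on the lower side and $x^3=x^2$ on the upper side.

Extend $x^1$ to a solution of (5). Keep its initial state, and keep its input up to the lower end of the base. On the base use the input of $x^3$, and continue it by a constant. The new solution is continuous, equals $x^3$ on $\Delta(Q)$, and is unchanged in the past cone. By (c), $\lambda^1(Q)=\lambda^3(Q)$.

Next, keep the final state of the new solution and its output after the upper end of the base. Solve backward, using the output of $x^2$ on the base and a constant before it. This produces $x^2$ on $\Delta(Q)$ and leaves the future cone unchanged. By (b), $\lambda^3(Q)=\lambda^2(Q)$.

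Thus $\lambda(Q)=\Lambda(Q,x(Q))$ for some function $\Lambda$. It can be evaluated by (a) along the time-independent solution of (5a) that has the value $x(Q)$ at $z_0$. This is a linear Cauchy problem whose coefficients and data are smooth in all parameters. So $\Lambda$ is smooth up to $z=0$ and $z=1$, is linear in $\chi$, and commutes with time shifts.

On the upper side of $\Delta(Q)$, $m$ can be any small $C^1$ function. There the first equation in (12) reads
$$D_+\Lambda^++f\Lambda^+_p+\frac{dm}{dz}\,\Lambda^+_m+f_p\Lambda^++g_p\Lambda^-=0 .$$
Since $dm/dz$ is arbitrary at $Q$, it follows that $\Lambda_m^+=0$. This gives the first identity in (14) for $\alpha=\Lambda^+$. The lower side gives the second one for $\beta=\Lambda^-$. ∎

Put $A^+=\int_0^p\alpha$ and $A^-=\int_0^m\beta$. By (14), the expression $D_+A^++\alpha f+D_-A^-+\beta g$ is independent of $(p,m)$, and it vanishes at $p=m=0$. Therefore
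$$\partial_t(A^++A^-)+\partial_z(A^+-A^-)=0\tag{15}$$
along solutions. By (13), the flux $A^+-A^-$ at $z=1$ equals $B$.

### D. In-domain dynamics

Write $a=\alpha|_{p=0}$ and $b=\beta|_{m=0}$ for the adjoint solution along the equilibrium. A *pulse* is a uniformly bounded sequence $\chi_j\in C_c^\infty(-4,4)$ that converges pointwise to the indicator function of $\{1\}$.

**Lemma 2.** A change of variables brings (5a) into the form (7a), and $\varrho(\{2\})>0$. For a pulse and fixed $z\in[0,1]$, the functions $a_j(z,\cdot)$ and $b_j(z,\cdot)$ are uniformly bounded and tend to zero almost everywhere. Moreover,
$$\lim a_j(z,z)\neq0,\qquad \lim b_j(z,-z)\ne0,\qquad \lim b_j(z,z)=0\ \text{ if } z>0.\tag{16}$$

*Proof.* The functions $B_j(t,\cdot)$ and their $\mathbf y$-derivatives converge boundedly. The limit is $0$ for $t>1$, $\psi$ for $t=1$, and $\varrho(\{1-t\})k(1-t,\cdot)$ for $t<1$. It vanishes for all but countably many $t$.

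The backward problem for (12) is a system of linear Volterra equations along characteristics. By dominated convergence, $\lambda_j$ converges boundedly and at every point to the solution for the limiting data.

In this limit, $\lambda^\pm$ is supported on countably many $\pm$ characteristics and $\omega=0$. Indeed, for functions with such supports, the integrals of $g_p\lambda^-$, $f_m\lambda^+$ and $\lambda^+(0,\cdot)$ in the Volterra equations vanish. The solution obtained by dropping these terms is therefore the true one. It satisfies
$$
\begin{aligned}
\tfrac{d}{dz}\lambda^+&=-f_p\lambda^+\ \text{ on } t=z,& \lambda^+(1,1)&=\psi_y(\mathbf y(1)),\\
\tfrac{d}{dz}\lambda^-&=g_m\lambda^-\ \text{ on } t=-z,& \lambda^-(0,0)&=H_v\lambda^+(0,0),
\end{aligned}
$$
and $\lambda^-=0$ for $t>-z$. Along the equilibrium this proves the assertions on $a_j$ and $b_j$. By (13),
$$\lambda^-(1,-1)=-\varrho(\{2\})\,k_u(2,\mathbf y(-1)),$$
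so $\varrho(\{2\})>0$.

For $z>0$, all small values of $x(Q)$ are attained by solutions. Hence the limits
$$\alpha^0(z,p)=\lim\alpha_j(z,z,p),\qquad \beta^0(z,m)=\lim\beta_j(z,-z,m)$$
exist. At $z=1$ they are smooth, by the formulas for $\lambda^+(1,1)$ and $\lambda^-(1,-1)$.

Take $Q=(z,z)$, prescribe $m=0$ on the upper side of $\Delta(Q)$, and integrate the ODEs for $p$ and $\lambda^+$ along this side. This shows that $\alpha^0$ is smooth, extends smoothly to $z=0$, and does not vanish. Prescribing any other small constant $m$ gives
$$\alpha^0_z+(f\alpha^0)_p=0\quad\text{for all }(z,p,m).$$
For $\Phi=\int_0^p\alpha^0$, the function $\Phi_z+f\Phi_p$ is therefore independent of $p$. It is the right-hand side of the equation for the new variable $\Phi(z,p)$.

In the same way, the lower side of $\Delta((z,-z))$ gives $-\beta^0_z+(g\beta^0)_m=0$. So $\Psi=\int_0^m\beta^0$ completes the change of variables. ∎

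*Proof of Theorem 2.* Use the coordinates (7a), and fix a box $|p|,|m|<\varepsilon$ on which Lemma 1 holds. Let
$$Z_f=\{z\in(0,1]: f(z,\cdot)\not\equiv0\},\qquad Z_g=\{z\in(0,1]: g(z,\cdot)\not\equiv0\},\qquad Z=Z_f\cap Z_g .$$
These sets are open in $(0,1]$. Put $\mu=f_m(z,0)$ and $\nu=g_p(z,0)$. Evaluating (14) at the origin, and differentiating its first identity in $m$, gives
$$D_+a=-\nu b,\qquad D_-b=-\mu a,\qquad f_m\alpha_p+g_p\beta_m=0.\tag{17}$$

On $Z$, the last identity separates the variables. There is a smooth $\kappa(z,t)$, vanishing for $t\geq4$, with
$$\alpha=a+\kappa g,\qquad \beta=b-\kappa f .\tag{18}$$
Substitution into (14) yields
$$g\,D_+\kappa+g_z\kappa+(g_p-\nu)b=0,\qquad f\,D_-\kappa-f_z\kappa-(f_m-\mu)a=0.\tag{19}$$

Fix $z\in Z$ and choose $p_0,m_0$ with $g(z,p_0)f(z,m_0)\ne0$. At these values, (19) expresses $2\kappa_t=D_+\kappa+D_-\kappa$ as a linear combination of $\kappa,a,b$ with coefficients independent of $t$ and $\chi$. By Lemma 2 and variation of constants, $\kappa_j(z,t)\to0$ along a pulse, for every $t$. Using (16), first at $t=z$ and then at $t=-z$, gives the following rule.

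**(∗)** If $d_1a+d_2b+d_3\kappa=0$ at a point $z\in Z$ for all $t$ and $\chi$, with constants $d_i$, then $d_1=d_2=0$.

Eliminate $D_+\kappa$ from the first equation in (19), taken at $p$ and at $p_0$. Rule (∗) gives $g_p-\nu=\gamma_1(z)g$. Likewise, $f_m-\mu=\gamma_2(z)f$. Hence, on $Z$,
$$g=\nu\,\frac{e^{\gamma_1p}-1}{\gamma_1},\qquad f=\mu\,\frac{e^{\gamma_2m}-1}{\gamma_2},\qquad \mu\nu\ne0,\tag{20}$$
where $\gamma_i=0$ means that the function is linear. The $\gamma_i$ are smooth on $Z$, and (19) becomes
$$D_+\kappa=-\gamma_1b-\frac{\nu'}{\nu}\kappa,\qquad D_-\kappa=\gamma_2a+\frac{\mu'}{\mu}\kappa,\qquad \gamma_1'\kappa=\gamma_2'\kappa=0.\tag{21}$$
Let $Z^*$ be the open subset of $Z$ on which $(\gamma_1,\gamma_2)\ne(0,0)$.

*Case 1: $Z^*$ is empty.* Then $f$ and $g$ are linear on $Z$, and by continuity on its closure. This is the second alternative of the theorem. For later use, note that (21) is now a homogeneous ODE in time for $\kappa$, so $\kappa=0$. Together with (17), this gives
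$$\alpha_p=0\ \text{ on } Z_f,\qquad \beta_m=0\ \text{ on } Z_g.\tag{22}$$

*Case 2: $Z^*$ is not empty.* At $z\in Z^*$, the function $\kappa(z,\cdot)$ cannot vanish for all $\chi$. Otherwise (21) would give $\gamma_2a-\gamma_1b=0$, contrary to (∗). So $\gamma_1$ and $\gamma_2$ are constant on each component of $Z^*$.

By (17) and (21), up to multiples of $\kappa$,
$$D_-D_+\kappa\equiv\Big(\gamma_1\mu-\gamma_2\frac{\nu'}{\nu}\Big)a,\qquad D_+D_-\kappa\equiv-\Big(\gamma_2\nu+\gamma_1\frac{\mu'}{\mu}\Big)b .$$
The left-hand sides agree, so (∗) gives
$$\gamma_2\nu'=\gamma_1\mu\nu,\qquad \gamma_1\mu'=-\gamma_2\mu\nu .$$
Thus both $\gamma_i$ are nonzero, and $\mu'/\mu$ and $\nu'/\nu$ are bounded on the component. Consequently $\mu$ and $\nu$ do not vanish at its endpoints, where (20) holds by continuity. The component is then open and closed in $(0,1]$, so it equals $(0,1]$. The scaling $(p,m)\mapsto(\gamma_1p,\gamma_2m)$ gives (8) on $[0,1]$. ∎

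### E. Boundary dynamics

Now let (5) admit an HOCF, and use the coordinates just obtained. Necessity in Theorem 1 is proved in five steps.

*Step 1: $\hat\tau=2$ and $N=n$.* The measure $\varrho$ of an HOCF has no atom beyond $\hat\tau$. So $\hat\tau\ge2$ by Lemma 2.

Suppose that $\mathbf y=0$ on $[0,T]$ for some $T>2$. By sideways uniqueness, $x=0$ for $1\le t\le T-1$. Observability of the linearized ODE implies local observability, so $\xi(1)=0$. The backward problem then gives $X(0)=0$. If $\hat\tau>T$, however, (4) provides arbitrarily small nonzero states with $\mathbf y=0$ on $[0,T]$. Hence $\hat\tau=2$.

Consider the small states that give $y=0$ on $[0,2]$ for $u=0$. For (1), they are the states with $\eta_{N+1}=0$. For (5), they are exactly those obtained by solving backward from $X(1)=(0,\xi(1))$ with $y=0$, so they are parametrized homeomorphically by $\xi(1)\in\mathbb R^n$. Invariance of dimension gives $N=n$.

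*Step 2: the flux at $z=0$.* From now on let $\chi(t)=(-1)^n\varphi^{(n)}(t-1)$, where $\varphi$ is smooth and supported in $[t_1,t_2]\subset(-3,3)$. Then (10) becomes
$$B=(-1)^n\Big[\varphi^{(n)}(t-1)\psi+\int\varphi^{(n)}(t+1-\tau)\,c_n\,d\vartheta(\tau)\Big]+\sum_{i<n}(-1)^i\varphi^{(i)}(t+1)\,c_i .$$
This vanishes outside $[t_1-1,t_2+1]$, and $J(-6,\cdot)=0$ by (2). Solving (12) backward and forward, as in (b) and (c), shows that $\alpha$ and $\beta$ vanish unless $t_1-z\le t\le t_2+z$.

Thus $\varphi\mapsto\alpha(0,0,w)$ and $\varphi\mapsto\beta(0,0,v)$ are distributions supported at $0$. Their order is at most $n$, since they are bounded by a multiple of $\|\chi\|_\infty$. By shift invariance there are smooth $h_i^\pm$, vanishing at $0$, such that
$$
\begin{aligned}
\alpha(0,t,w)&=\sum_{i=0}^n(-1)^i\varphi^{(i)}(t)\,(h_i^+)'(w),\\
\beta(0,t,v)&=-\sum_{i=0}^n(-1)^i\varphi^{(i)}(t)\,(h_i^-)'(v).
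\end{aligned}\tag{23}
$$
If $\varphi^{(n)}(0)=(-1)^n$, the functions $j^{-n}\varphi(jt)$ generate a pulse. So (16) at $z=0$ gives $(h_n^\pm)'(0)\neq0$.

Integrate (15) over $[0,1]\times[-5,5]$. The density vanishes at $t=\pm5$, and the flux at $z=1$ has integral zero. Hence, with $h_i=h_i^++h_i^-$,
$$\sum_{i=0}^n\frac{d^i}{dt^i}h_i(w(t),v(t))=0\tag{24}$$
in the sense of distributions on $(-3,3)$.

*Step 3: the form (7b).* Every small trajectory of (5b) with continuous $v$ extends sideways to a solution of (5), and so satisfies (24). Along it, define $\zeta_n=h_n$ and $\zeta_{i-1}=\dot\zeta_i+h_{i-1}$. Then $\zeta_0=0$ by (24). Successively, $\zeta_1,\dots,\zeta_n$ are therefore $C^1$ in time.

A smooth function of $(\xi,v)$ that is $C^1$ in time for every small continuous $v$ cannot depend on $v$. Otherwise the implicit function theorem would make $v$ differentiable. This applies first to $\zeta_n=h_n(H(\xi,v),v)$, and then inductively to $\zeta_{i-1}=\zeta_i'(\xi)F+h_{i-1}$. So $\zeta=\zeta(\xi)$ is smooth, and (7b) holds.

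If $\zeta'(0)\delta\xi=0$, the linearization of (7b) with $\delta v=0$ gives $\delta w\equiv0$. Observability implies $\delta\xi=0$. Thus $\zeta$ is a local diffeomorphism.

*Step 4: Case 1 implies (L).* By (22), $f\alpha_p=0$ and $g_p\beta=g_pb$ everywhere. So (14) gives $D_+\alpha_p=-g_{pp}b$. For $z_1\in Z_f$, integration along $t=z$ and (22) yield
$$\alpha_p(0,0,p)=\int_0^{z_1}g_{pp}(z,p)\,b(z,z)\,dz.\tag{25}$$

Let $\varphi$ vanish for $t\le0$. Then the left-hand side is zero by (23). Apply (6) to the linear system for $(a,b)$ in (17), and write the lower derivatives of $\varphi$ as integrals of $\varphi^{(n)}$. This gives
$$b(z,z)=c\,\varphi^{(n)}(2z)+\int_0^{2z}\tilde K(z,s)\,\varphi^{(n)}(s)\,ds$$
with $c\ne0$ and $\tilde K$ bounded.

This Volterra operator is invertible, and $\varphi^{(n)}|_{(0,2)}$ can be any element of $C_c^\infty(0,2)$. So the functions $z\mapsto b(z,z)$ are dense in $L^2(0,1)$, and $g_{pp}=0$ for $z\le z_1$. Now (25) gives $\alpha_p(0,0,p)=0$ for every $\varphi$. By (23), all $h_i^+$ are linear.

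For $z_1\in Z_g$, integrate $D_-\beta_m=-f_{mm}a$ along $t=-z$, and let $\varphi$ vanish for $t\ge0$. The same argument proves the other half of (L). The case $z_1=0$ follows by continuity.

*Step 5: Case 2 implies (V).* With (8), one has $g_p=g+\nu$ and $f_m=f+\mu$. Moreover, (21) gives $2\kappa_t=a-b-(\mu+\nu)\kappa$. With $2\rho=a+b+(\mu-\nu)\kappa$, equation (18) therefore becomes
$$\alpha=\rho+\kappa_t+\kappa g_p,\qquad \beta=\rho-\kappa_t-\kappa f_m .$$
These identities extend to $z=0$, because $\kappa=\alpha_p|_{p=0}/\nu$. There, by (23),
$$\rho=\sum_{i=0}^n(-1)^ir_i\varphi^{(i)},\qquad \kappa=-\sum_{i=0}^n(-1)^iq_i\varphi^{(i)}$$
with constants $r_i,q_i$. The formula for $\kappa_t$ contains no $\varphi^{(n+1)}$, so $q_n=0$. Comparison with (23) gives (9). This completes the proof of necessity. ∎

### F. Parametrization by boundary values

**Lemma 3.** Assume (L) or (V). There is an HOCF with $N=n$, $\hat\tau=2$ and $\psi=h_n^+(y)$ such that
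$$\sum_{i=0}^n\frac{d^i}{dt^i}h_i\big(w(t+1),v(t+1)\big)=\mathcal E[\mathbf y](t)\tag{26}$$
for every small sideways solution of (7a) with data $\mathbf y$, whether or not it satisfies (7b).

*Proof.* Assume (L). Let $z_*\in[0,1]$ be the smallest number such that $f$ or $g$ vanishes identically for $z>z_*$. Suppose that it is $g$; the other case is symmetric. Then
$$
\begin{aligned}
m(z_*,t)&=u(t-1+z_*),\\
p(z_*,t)&=y(t+1-z_*)-\int_{z_*}^1f\big(z,u(t-1+2z-z_*)\big)\,dz .
\end{aligned}
$$
If $z_*=0$, then $f\equiv0$ or all $h_i^+$ are linear. If $z_*>0$, then all $h_i^\pm$ and the PDE on $[0,z_*]$ are linear, so (6) applies with $z_0=z_*$. In both cases,
$$h_i(w(t),v(t))=h_i^+(y(t+1))+h_i^-(u(t-1))+\int_{-1}^1K_i(s,\mathbf y(t+s))\,ds$$
with injection terms $K_i$.

Assume (V). Along solutions, $D_-f=\mu\nu(e^{p+m}-1)=D_+g$. So there is a Lipschitz potential $\phi$ with $D_+\phi=f$ and $D_-\phi=g$. The functions $p-\phi$ and $m-\phi$ are constant along the $+$ and $-$ characteristics, respectively, and $2\phi_t=f+g$. With $G(\mathbf y)=\frac12(g(1,y)+f(1,u))$, it follows that
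$$
\begin{aligned}
w-v&=y(t+1)-u(t-1)-\int_{-1}^1G(\mathbf y(t+s))\,ds,\\
\dot w+\dot v-g(0,w)-f(0,v)&=\dot y(t+1)+\dot u(t-1)-G(\mathbf y(t+1))-G(\mathbf y(t-1)).
\end{aligned}
$$
By (9), the sum in (24) results from applying $\sum r_i\,d^i/dt^i$ to the first line and $\sum q_i\,d^i/dt^i$ to the second, and adding.

In both cases, the left-hand side of (26) is thus a sum of derivatives of order at most $n$ of injection terms, taken at $t$, at $t+2$, or integrated over $[t,t+2]$. The only term of order $n$ taken at $t+2$ is $h_n^+(y(t+2))$. As in [1], the terms of order $i<n$ are rewritten by Taylor's formula
$$h^{(i)}(t+\tau)=\sum_{l=i}^{n-1}\frac{\tau^{l-i}}{(l-i)!}\,h^{(l)}(t)+\frac{d^n}{dt^n}\int_0^\tau\frac{(\tau-s)^{n-1-i}}{(n-1-i)!}\,h(t+s)\,ds,$$
which holds for distributions. The result has the form (2), where $\vartheta$ is Lebesgue measure plus an atom at $0$. ∎

### G. State transform

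It remains to show that a system (7) satisfying (L) or (V) is equivalent to the HOCF of Lemma 3.

Along a small solution of (7) starting at $t=0$, form the function (3) with the kernel of this HOCF. By (7b) and (26),
$$e^{(n)}(t)=\mathcal E[\mathbf y](t-2)=0\qquad\text{for }t>2 .$$
By (4), $e=e_\eta$ for a unique $\eta$.

This $\eta$ does not depend on the input. To see this, extend the solution to $[-3,0]$ by the backward problem with $y=0$. The extension depends only on $X(0)$. Let $\tilde e(t)$, $t>-3$, be defined as in (3), with the integral taken over $(0,t+3]$. For $t>-1$ it is a polynomial of degree less than $n$, so it is determined by the extension. For $t>0$, the difference $\tilde e(t)-e(t)$ involves only $\mathbf y$ on $[-3,0]$. Hence $\eta=\mathcal T(X(0))$.

The map $\mathcal T$ is smooth, since it can be computed from the solution on $[0,3]$ with $u=0$.

Drive the dynamics in (1) with the signal $\mathbf y$ of the plant, starting from $\mathcal T(X(0))$. The output equation holds because $e=e_\eta$. Restarting both systems at a time $t$ gives $e_{\eta(t)}=e_{\mathcal T(X(t))}$, so $\eta(t)=\mathcal T(X(t))$.

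The inverse is constructed as sketched in [1, Sec. IV-E]. Let a small $\eta$ be given.

1. Solve (3) for $y$ on $[0,3]$, with $e=e_\eta$ and $u=0$.
2. Solve (7a) sideways on $\{1-z\le t\le2+z\}$. By (26), the traces $w,v$ satisfy (24) on $(1,2)$.
3. Hence (7b) has a unique solution $\zeta$ on $[1,2]$. Indeed, $h_n$ plus the iterated integrals of $h_0,\dots,h_{n-1}$ from $t=1$ is a polynomial of degree less than $n$. Its derivatives at $t=1$ are the components of $\zeta(1)$.
4. Solve the backward problem from $X(1)=(x(\cdot,1),\zeta(1))$ with the output $y$, and put $\mathcal S(\eta)=X(0)$.

Each step is smooth. Continue the resulting solution beyond $t=2$ with $u=0$. By uniqueness and finite propagation speed, it agrees with the sideways solution wherever the latter is defined. So it has the prescribed $\mathbf y$ on $[0,3]$, and $\mathcal T(\mathcal S(\eta))=\eta$.

Conversely, for $\eta=\mathcal T(X)$, uniqueness in each step returns the solution starting at $X$. So $\mathcal S(\mathcal T(X))=X$. Thus $\mathcal T$ is a local diffeomorphism, and Theorem 1 is proved. ∎

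## V. Examples

### A. Two interacting waves

Consider the lossless predator–prey model [11], which also describes a Raman amplifier without attenuation [13]:
$$D_+S=SM,\qquad D_-M=-SM,\qquad S(0,t)=R\,M(0,t).$$
Here $R>0$, $u=M(1,t)$ and $y=S(1,t)$. Near a positive equilibrium this is case (V), with $P=-S$ and $n=0$.

The transformation turns out to be global. For a positive solution, put
$$\Pi(z,t)=\frac12\int_z^1(S+M)(s,t)\,ds,$$
$$\eta(1+z,t)=\ln S+\Pi,\qquad \eta(1-z,t)=\ln(RM)+\Pi .$$
The two definitions agree at $z=0$. Since $D_+\Pi=\frac12(u-y)-M$ and $D_-\Pi=\frac12(u-y)+S$, one obtains the HOCF
$$(\partial_t+\partial_\tau)\eta=\tfrac12(u-y),\qquad \eta(0,t)=\ln(Ru),\qquad \ln y=\eta(2,t).\tag{27}$$

The inverse follows by integrating $\partial_ze^{\Pi}=-\frac12(S+M)e^\Pi$:
$$e^{\Pi(z)}=1+\frac12\int_z^1\Big(e^{\eta(1+s)}+\frac{e^{\eta(1-s)}}{R}\Big)ds,$$
$$S=e^{\eta(1+z)-\Pi},\qquad M=\frac{e^{\eta(1-z)-\Pi}}{R}.$$
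This is a bijection between $L^\infty(0,2)$ and the positive profiles that are bounded above and away from zero.

A copy of the first two equations in (27) is an observer. Its error solves a homogeneous transport equation with zero inflow. So the estimate is exact for $t\ge2$, for every such positive solution and every initial guess.

Now add losses $-\ell_1S$ and $-\ell_2M$ to the two equations. At a positive equilibrium $(S_*,M_*)$, the variables $p=\ln(S/S_*)$ and $m=\ln(M/M_*)$ give (7a) with
$$f=M_*(e^m-1),\qquad g=-S_*(e^p-1).$$
The differential equations in (8) hold only if $\ell_1=\ell_2=0$. By Theorem 2 and Remark 1, the model with losses is not linearizable by injection, whichever boundary system satisfying the Assumption is attached.

### B. String with a nonlinear spring

Let a string be attached to a unit mass and a spring with smooth force $\sigma$, where $\sigma(0)=0$ and $\sigma'(0)>0$ (cf. the linear example in [1]). In Riemann coordinates, $f=g=0$ and
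$$\dot\xi_1=\xi_2,\qquad \dot\xi_2=-\sigma(\xi_1)-\xi_2+v,\qquad w=v-2\xi_2 .$$
Condition (L) is void, so only (7b) has to be tested.

Since $\zeta_2=h_2^+(v-2\xi_2)+h_2^-(v)$ is independent of $v$, both $h_2^\pm$ are linear. After scaling, $\zeta_2=\xi_2$. The same argument for $\zeta_1=\dot\zeta_2+h_1$ gives $\zeta_1=-\sigma(\xi_1)+c\,\xi_2$ with a constant $c$. Finally,
$$h_0(w,v)=-\dot\zeta_1=\sigma'(\xi_1)\xi_2+c\big(\sigma(\xi_1)+\xi_2-v\big)$$
must be independent of $\xi_1$, which forces $\sigma''=0$. The system therefore admits an HOCF if and only if the spring is linear near the origin.

## VI. Conclusion

The semilinear 2×2 PDE–ODE systems that admit a nonlinear HOCF near an equilibrium have been determined, for collocated actuation and measurement, nonzero reflection and an observable linearized boundary system. Either every nonlinearity acts on a time shift of the input or output, or the PDE is the lossless Lotka–Volterra system. For PDEs coupled in both directions at every point, no further nonlinear PDE appears if the HOCF is replaced by a larger linear system in the sense of Definition 2.

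The necessity proofs use the freedom of the input, so they do not cover autonomous plants with a fixed condition at the measured boundary. Quasilinear systems, systems with more than two characteristic families, and observer forms with output-dependent coefficients are also not treated.
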